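# Markov Chain Approximation of the Wonham Filter with Arbitrarily Many Hidden States: A Golden-Ratio Law and the Complexity of Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain is observed in scalar white noise over a fixed horizon. Its jump rates and the observed signal are bounded by a fixed constant, but its number of states is arbitrary. Let $N(\varepsilon)$ be the number of states that a finite-state approximation needs, in the worst case, to track the Wonham filter with mean error $\varepsilon$. We prove that
$$\log\log N(\varepsilon)\sim 2\sqrt{\log\varphi\,\log(1/\varepsilon)},\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
We then treat control problems with bounded, time-independent data and a fixed control set, including mean-variance control with hidden volatility and control of the hidden chain. Controllers with $\exp\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ states are sufficient, and in some of these problems necessary, for $\varepsilon$-optimality. The value can be computed in time of this order times a polynomial in the input length. Under the exponential time hypothesis, this order cannot be improved for chains with six actions.

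**Key Words.** Wonham filter, Markov chain approximation, mean-variance control, quantization, iterated integrals, complexity.

## 1. Introduction

Yang, Yin and Zhang [22] studied mean-variance control of a networked system whose drift and volatility are modulated by a hidden Markov chain. The chain describes the environment and is seen through one noisy sensor. They estimated it by the Wonham filter [21] and applied the Markov chain approximation method [14]. Their dynamic programming equation is posed on a grid in the filter variable. With $m$ hidden states, this grid is exponentially large in $m$.

The filter is driven by a single scalar process, so it need not fill the simplex. We ask how many states an approximating chain really needs when $m$ is unrestricted.

Write $N$ for the number of states and $\varepsilon$ for the accuracy. Grids and quantizers on the simplex [17, 19] lead to $\log N$ of order $m\log(1/\varepsilon)$. Time discretizations such as [15] lead to dynamic programs over observation histories, for which $\log N$ is a power of $1/\varepsilon$. Chaos expansions [16] separate the model from the observations and converge factorially. For recent work on finite models and on controlled Wonham filters, see [6] and [5]. In discrete time, Hsu, Lee and Rong [10] related the cost of planning to the covering number of the reachable beliefs. Golowich, Moitra and Rohatgi [9] obtained a quasi-polynomial algorithm under an observability condition, together with a conditional lower bound. We know of no earlier result that determines the size of an approximation of the Wonham filter uniformly in $m$.

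Fix the horizon and a bound on the coefficients, and put $\ell=\log(1/\varepsilon)$. No mixing or observability is assumed. The results are as follows.

1. For an uncontrolled chain with scalar observation, the worst-case number of states satisfies $\log\log N\sim2\sqrt{\ell\log\varphi}$ (Theorem 5.4). The constant depends on neither the horizon nor the coefficient bound.
2. For a fixed control set, the control problems of Section 2 have $\varepsilon$-optimal controllers with $\exp\exp(C\sqrt\ell)$ states. They can be computed in that time, up to a polynomial in the input length (Theorem 4.2).
3. Some mean-variance problems require $\exp\exp(c\sqrt\ell)$ states (Theorem 6.1). Under the exponential time hypothesis, controlled chains with six actions require that much time (Theorem 6.2).

We use iterated integrals, as in rough path theory [8]. Balancing their order against the step size gives the scale $\exp(O(\sqrt\ell))$, as it does for product formulas [2]. That balance misses the constant in (1) by a factor $\sqrt2$.

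For the exact upper bound, we show that the endpoint map has a Jacobian of small approximate rank, and convert this into an entropy bound. Quantitative Sard theorems [23] make such a conversion with constants that depend on the dimension of the domain. We avoid that dependence by adapting Klartag's complex version [12] of Eldan's stochastic localization [7] and combining it with hypercontractivity. For the lower bound, we turn any code for Brownian iterated integrals into a code for tree-like complex paths, whose entropy can be estimated directly.

Section 2 sets up the problem. Section 3 constructs the approximation of the filter, and Section 4 that of the optimal controls. Section 5 proves the matching lower bound for the filter. Section 6 gives two hard control problems and some remarks.

## 2. Formulation

Fix $T>0$, $\Lambda\ge1$, and a set $\mathcal U\subset[-1,1]^d$ that is finite or a box, with rational data. Under a reference measure $\bar P$, let $y$ and $w_1$ be independent Brownian motions of dimensions $1$ and $d$, with joint filtration $\mathcal F_t$. A control is a $\mathcal U$-valued $\mathcal F_t$-progressive process.

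The hidden chain $\alpha$ takes values in $\{1,\dots,m\}$ and has generator $Q(u)=Q_0+\sum_lu_lQ_l$. Its initial state and its driving Poisson measure are independent of $(y,w_1)$. Put
$$\mathcal E(t)=\exp\Big(\int_0^tg(\alpha)\,dy-\frac12\int_0^tg(\alpha)^2ds\Big),\qquad dP=\mathcal E(T)\,d\bar P.$$
Under $P$ we have $dy=g(\alpha)dt+dw_2$ for a Brownian motion $w_2$. The flow and the cost are
$$dx=[r(\alpha)x+B(\alpha)u]\,dt+u^\top\sigma(\alpha)\,dw_1,\qquad J(u)=E\sum_{n=0}^2c_n(\alpha(T))\,x(T)^n. \tag{2.1}$$
Let $V=\inf_uJ(u)$. Our standing assumption is:

**(A)** The absolute row sums of $Q_0,\dots,Q_d$ are at most $2\Lambda$. The number $x(0)$ and all entries of $g,r,B,\sigma,c_n$ have modulus at most $\Lambda$.

The integer $m$ is arbitrary. Constants $C,c$ and all $O$ and $o$ terms are uniform over these models, and $\varepsilon$ is small.

**Remark 2.1.** When $Q_l=0$ for $l\ge1$, (2.1) contains the Lagrangian mean-variance problem of [22] with time-independent coefficients. We keep the original dynamics, whereas [22] replaces the coefficients by their conditional means. When $\mathcal U$ consists of the coordinate unit vectors, (2.1) contains control of a hidden chain with $d$ actions and bounded running and terminal costs.

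For $n=0,1,2$, put $\rho^n_i(t)=\bar E[\mathcal E(t)x(t)^n1_{\{\alpha(t)=i\}}\mid\mathcal F_t]$. Such conditional moments satisfy closed equations; compare [3]. Apply Itô's formula and condition on $(y,w_1)$. The jump martingale drops out, and
$$d\rho_i^n=(\rho^nQ(u))_i\,dt+\rho_i^n[g(i)\,dy+nr(i)\,dt]+n\rho_i^{n-1}[B(i)u\,dt+u^\top\sigma(i)\,dw_1]+\tbinom n2\rho_i^{n-2}|\sigma(i)^\top u|^2dt.$$
Thus the row vector $X=(\rho^0,\rho^1,\rho^2)$ satisfies
$$dX=X\sum_aA_a\,dz^a,\qquad J(u)=\bar E\sum_{n,i}c_n(i)\rho^n_i(T). \tag{2.2}$$
The inputs $z^a$ are $t$, $y$, $\int u_l\,dt$, $\int u_lu_{l'}\,dt$ and $\int u_l\,dw_1^j$. Their number does not depend on $m$. Each $A_a$ has norm at most a constant $\Lambda_1\ge1$ for the norm $|X|_1=\sum_i|X_i|$.

For a word $v=a_1\dots a_l$ of length $|v|=l$, let
$$S^v_{s,t}=\int_{s<t_1<\dots<t_l<t}dz^{a_1}\cdots dz^{a_l}$$
be the iterated Itô integral. The *signature* is the series $S_{s,t}=\sum_vS^v_{s,t}e_v$, where $e_ve_{v'}=e_{vv'}$. It solves $dS=S\sum_ae_a\,dz^a$, and so $S_{s,t}S_{t,t'}=S_{s,t'}$. Induction on the length gives, for every control,
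$$\bar E\big[|S^v_{s,t}|^2\mid\mathcal F_s\big]\le (C(t-s))^{|v|}/|v|!. \tag{2.3}$$

The norm $\|S\|=\sum_v\Lambda_1^{|v|}|S^v|$ is submultiplicative, and (2.3) gives $\bar E[\|S_{s,t}\|^2\mid\mathcal F_s]\le C$. Substituting $A_a$ for $e_a$ defines a homomorphism $A(\cdot)$ of norm at most one. By Picard iteration,
$$X(t)=X(0)A(S_{0,t}). \tag{2.4}$$
On truncated series we also use the Euclidean norm $|\cdot|$. Multiplication by a letter is a contraction for it.

For an uncontrolled chain, write $\rho=\rho^0$. The Wonham filter is $p=\rho/|\rho|_1$, and it involves only the inputs $z^0=t$ and $z^1=y$. Since $|\rho(t)|_1$ is the density of $P$ on $\mathcal F_t$, every $\mathcal F_t$-measurable $\hat p$ satisfies
$$E|p(t)-\hat p|_1=\bar E\big|\rho(t)-|\rho(t)|_1\hat p\big|_1. \tag{2.5}$$
If $\hat p$ is the normalized positive part of a vector $\hat\rho$, this is at most $2\bar E|\rho(t)-\hat\rho|_1$.

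**Definition 2.2.** An *$N$-state scheme* consists of a step $h$ dividing $T$ and a recursion
$$\xi_{n+1}=f_n(\xi_n,\Delta_ny,\Delta_nw_1)\in\{1,\dots,N\},$$
with $\xi_0$ constant. Here $\Delta_n$ is the increment over $[nh,(n+1)h]$. The output on $[nh,(n+1)h)$ is a function of $(n,\xi_n)$. A *controller* has outputs in $\mathcal U$. A *filter* reads only $y$ and outputs probability vectors $\hat p(t)$.

Under $\bar P$, $\xi_n$ is a Markov chain. We let $N(\varepsilon)$ be the least $N$ such that every uncontrolled chain satisfying (A) has an $N$-state filter with $\sup_{t\le T}E|p(t)-\hat p(t)|_1\le\varepsilon$.

Complex Gaussian vectors below are circularly symmetric, and *standard* means $E\zeta\zeta^*=I$. We use the following form of the Wong–Zakai theorem [8, Chapter 13]. Iterated integrals of piecewise linear interpolations of Brownian motion and time converge to the Stratonovich integrals, uniformly in time and in every $L^q$.

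## 3. Discrete-Time Approximation Scheme

### 3.1. Recording a short block

**Lemma 3.1.** *Let $j\ge1$ and $h\le1/2$, and let the control be constant on each step. On a block $[s,s+\tau]$ of the grid, there is a recursion that reads the control and the increments of $(y,w_1)$ and stores $C^j\log(1/h)$ bits. At each grid time $t$ it produces $\hat S$ with*
$$\bar E\big[\|S_{s,t}-\hat S\|\mid\mathcal F_s\big]\le(C\tau)^{j/2}+C^j\sqrt h.$$

**Proof.** By (2.3), words longer than $j$ contribute at most the first term. For the other words use the Euler recursion $\hat S\mapsto\hat S(1+\sum_ae_a\Delta z^a)$. Round the increments of $(y,w_1)$ and the new coefficients to $h^2\mathbb Z\cap[-1/h,1/h]$.

The moments of the Euclidean norm of the truncated signature are bounded independently of $j$. Clipping is therefore a 1-Lipschitz map that moves it by $O(h^2)$ in $L^2$. The usual Euler estimate then gives $\epsilon_{n+1}\le(1+Ch)\epsilon_n+C^jh^2$ for the conditional mean square error. Hence $\epsilon_n\le C^jh$. Finally, $\|\cdot\|\le C^j|\cdot|$ on words of length at most $j$. $\square$

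For the rest of this section the letters are $0$ and $1$.

### 3.2. Approximate rank of a trajectory

**Lemma 3.2.** *Let $z=y+Z$, where $Z$ is an independent standard complex Brownian motion. Let $dR=B_0R\,dt+B_1R\,dz$ in a finite-dimensional complex Hilbert space, with $R(0)$ deterministic and $\|B_0\|,\|B_1\|\le C$. For each $k\ge1$ there is a random subspace $\mathcal V_k$ of dimension at most $2k\varphi^k$ such that, for $q\ge2$,*
$$\sup_{t\le T}\|\operatorname{dist}(R(t),\mathcal V_k)\|_{L^q}\le C_q^k\,\varphi^{-k^2/4}\,|R(0)|.$$

**Proof.** Divide $[0,T]$ into $\lceil\varphi^k\rceil$ equal intervals. Let $t_k$ be the left endpoint of the one containing $t$. Put $R_k=0$ and $\mathcal V_k=\{0\}$ for $k\le0$. For $k\ge1$, put
$$R_k(t)=R(t_k)+B_1\int_{t_k}^tR_{k-1}\,dz+B_0\int_{t_k}^tR_{k-2}\,ds.$$
Let $\mathcal V_k$ be spanned by the vectors $R(t_k)$, by $B_1\mathcal V_{k-1}$ and by $B_0\mathcal V_{k-2}$. The integrals are limits of Riemann sums, so $R_k(t)\in\mathcal V_k$. Since $\varphi^2=\varphi+1$, induction gives $\dim\mathcal V_k\le2k\varphi^k$.

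Let $\epsilon_k=\sup_t\|R(t)-R_k(t)\|_{L^q}$. The Burkholder inequality in Hilbert space gives $\epsilon_0=\epsilon_{-1}\le C_q|R(0)|$ and
$$\epsilon_k\le C_q\big(\varphi^{-k/2}\epsilon_{k-1}+\varphi^{-k}\epsilon_{k-2}\big).$$
Induction yields $\epsilon_k\le C_q^k\varphi^{-k(k+1)/4}|R(0)|$ with a larger $C_q$. $\square$

### 3.3. From rank to entropy

The next lemma is an approximate-rank version of the argument in [12]. Its constants do not depend on $n$ or $D$.

**Lemma 3.3.** *Let $F:\mathbb C^n\to\mathbb C^D$ be a polynomial map with Jacobian $\nabla F$, and let $\zeta$ be standard complex Gaussian. Suppose that $U,t\ge1$ and*
$$E\log\det(I+\nabla F^*\nabla F)(\zeta)\le U,\qquad E|F(\sqrt2\zeta)|^2\le e^t.$$
*Then $P(|F(\zeta)-F(0)|^2\le8tU)\ge\frac12e^{-4tU}$.*

**Proof.** Let $W$ be a standard Brownian motion in $\mathbb C^n$. Starting from $a_0=0$ and $\Sigma_0=I$, solve
$$da=K^{1/2}dW,\qquad d\Sigma=-K\,ds,\qquad K=\big(\Sigma^{-1}+\nabla F(a)^*\nabla F(a)\big)^{-1}.$$
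Since $0<K\le\Sigma$, we have $e^{-s}I\le\Sigma_s\le I$, and the solution is global.

For each $v\in\mathbb C^n$, the process $\exp(i\operatorname{Re}v^*a_s-\frac14v^*\Sigma_sv)$ is a bounded martingale. Hence, for an independent standard $\zeta'$,
$$a_s+\Sigma_s^{1/2}\zeta'\ \text{ has the law of }\zeta. \tag{3.1}$$
It follows that $E\psi(a_s)\le E\psi(\zeta)$ for every nonnegative plurisubharmonic $\psi$. This applies to $\psi=\log\det(I+\nabla F^*\nabla F)$, which is the logarithm of a sum of squared moduli of minors.

Put $\kappa=\operatorname{tr}(\nabla F\,K\,\nabla F^*)$. Since $\Sigma^{-1}\ge I$ and $x/(1+x)\le\log(1+x)$, we have $\kappa_s\le\psi(a_s)$. Moreover,
$$\kappa=n-\operatorname{tr}(\Sigma^{-1}K)=\frac d{ds}\log\det(e^s\Sigma_s).$$
Because $F$ is holomorphic, Itô's formula has no second-order term, and $dF(a)=\nabla F\,K^{1/2}dW$. Therefore
$$E|F(a_t)-F(0)|^2=E\log\det(e^t\Sigma_t)=E\int_0^t\kappa_s\,ds\le tU.$$

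Let $b=a_t+e^{-t/2}\zeta'$. The homogeneous parts of $F(a_t+\cdot)$ are orthogonal under the law of $\zeta'$. Together with (3.1) and the plurisubharmonicity of $|F|^2$, this gives
$$E|F(b)-F(a_t)|^2\le e^{-t}E|F(a_t+\zeta')|^2\le e^{-t}E|F(\sqrt2\zeta)|^2\le1.$$
As $E[F(b)\mid a_t]=F(a_t)$, we get $E|F(b)-F(0)|^2\le2tU$. By Markov's inequality, with probability at least $1/2$ we have both $|F(b)-F(0)|^2\le8tU$ and $\det(e^t\Sigma_t)\le e^{4tU}$.

Given $(a_t,\Sigma_t)$, the density of $a_t+\Sigma_t^{1/2}\zeta'$ is at least $\det(e^t\Sigma_t)^{-1}$ times that of $b$, because $\Sigma_t\ge e^{-t}I$. The assertion now follows from (3.1). $\square$

**Lemma 3.4.** *Let $F$ be as above and real on $\mathbb R^n$. Call $x\in\mathbb R^n$ good if $P(|F(x+\zeta)-F(x)|\le\delta)\ge e^{-M}$. Let $\chi$ be standard Gaussian in $\mathbb R^n$. There is a set $\mathcal C\subset\mathbb R^D$ of at most $(D+1)e^{15M}$ points with*
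$$P\big(\chi\text{ is good and }\operatorname{dist}_\infty(F(\chi),\mathcal C)>3(D+1)\delta\big)\le(D+1)e^{-M}.$$

**Proof.** We use shifted grids, as in [4]. Partition $\mathbb R^D$ into cubes of side $3(D+1)\delta$, and shift the partition by $3j\delta(1,\dots,1)$ for $j=0,\dots,D$. Each coordinate of a point is within $\delta$ of a wall for at most one $j$. So every $\delta$-ball lies in a cube of one of these partitions.

For a cube $\Gamma$, let $\psi_\Gamma(x)=P(\operatorname{Re}F(x+\zeta)\in\Gamma)$ and $\pi_\Gamma=E\psi_\Gamma(\chi)$. If $x$ is good, then $F(x)$ lies in a cube with $\psi_\Gamma(x)\ge e^{-M}$.

Nelson's theorem [18] states that $\|E[f(\chi')\mid\chi]\|_q\le\|f(\chi')\|_p$ when the jointly Gaussian standard vectors $\chi,\chi'$ have cross-covariance $\varrho I$ with $\varrho^2\le(p-1)/(q-1)$. For $\chi$ and the normalized vector $\chi+\operatorname{Re}\zeta$, we have $\varrho^2=2/3$. Taking $p=3$ and $q=4$ gives $E\psi_\Gamma(\chi)^4\le\pi_\Gamma^{4/3}$.

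Let $\mathcal C$ consist of the centers of the cubes with $\pi_\Gamma\ge e^{-15M}$. The probability that some other cube has $\psi_\Gamma(\chi)\ge e^{-M}$ is at most $e^{4M}e^{-5M}\sum_\Gamma\pi_\Gamma=(D+1)e^{-M}$. $\square$

### 3.4. The finite-state filter

**Lemma 3.5.** *Uniformly in $s\le T$, there are finite sets $\mathcal C_s$ with*
$$\bar E\min_{S\in\mathcal C_s}\|S_{0,s}-S\|\le\varepsilon,\qquad\log\log\#\mathcal C_s\le(2+o(1))\sqrt{\ell\log\varphi}.$$

**Proof.** It suffices to reach accuracy $\varepsilon^{1-o(1)}$. Discard the words longer than $L=\lceil3\ell/\log\ell\rceil$. By (2.3) this costs at most $\varepsilon$. The truncated algebra has dimension $D=\varepsilon^{-o(1)}$, and on it the norms $\|\cdot\|$, $|\cdot|$ and $|\cdot|_\infty$ agree up to factors $\varepsilon^{-o(1)}$.

Divide $[0,s]$ into equal intervals $I_1,\dots,I_n$. For $x\in\mathbb C^n$, let $x(\cdot)$ be the piecewise linear path with increments $\sqrt{s/n}\,x_i$. Solve
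$$dY=Y\big((e_0-\tfrac12e_1^2)\,dt+e_1\,dx(t)\big),\qquad Y(0)=1,$$
and put $F(x)=Y(s)$. This is a polynomial map, and
$$\partial_iF=\sqrt{n/s}\,\Big(\int_{I_i}Ye_1Y^{-1}dt\Big)F.$$

Fix $\eta\in(0,1/2)$. Let $k$ be the least integer with $\varphi^{-k^2/4}\le\varepsilon^{1+\eta}$, and put $r_k=2k\varphi^k$. Let $\Delta(x)$ be the Hilbert–Schmidt distance from $\nabla F(x)$ to the matrices of rank at most $r_k$. Right multiplication by $F$ has norm at most $\sqrt D|F|$. So for any subspace $\mathcal V$ of dimension at most $r_k$,
$$\Delta(x)^2\le D|F|^2\int_0^s\operatorname{dist}(Ye_1Y^{-1},\mathcal V)^2dt.$$
With $\mathcal V=\{0\}$, the right side also bounds $|\nabla F|_{HS}^2$.

Take $x=\chi+c\zeta$ with $c\in\{0,1,\sqrt2\}$. As $n\to\infty$, $Y$ converges to the solution of the Itô equation $dY=Y(e_0\,dt+e_1\,dz)$ with $z=y+cZ$. The moments of this solution are bounded independently of $L$. For $c=0$ it is the truncated signature.

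For $c=1$, the limiting operator $R:f\mapsto YfY^{-1}$ satisfies
$$dR=R\big(\operatorname{ad}_{e_0-e_1^2/2}+\tfrac12\operatorname{ad}_{e_1}^2\big)dt+R\operatorname{ad}_{e_1}dz,\qquad \operatorname{ad}_ef=ef-fe.$$
Lemma 3.2 applies in the Hilbert–Schmidt norm, with $|R(0)|=\sqrt D$. Take $\mathcal V=\mathcal V_ke_1$ and $q=4/\eta$. For all sufficiently large $n$,
$$\|\Delta(\chi+\zeta)\|_{L^q}\le\varepsilon^{1+\eta-o(1)},\qquad\big\||\nabla F(\chi+\zeta)|_{HS}\big\|_{L^q}+\|F(\chi+\sqrt2\zeta)\|_{L^q}\le\varepsilon^{-o(1)}.$$
By Markov's inequality, outside an event for $\chi$ of probability at most $\varepsilon^3$,
$$E_\zeta\Delta(\chi+\zeta)^2\le\varepsilon^2,\qquad E_\zeta|\nabla F(\chi+\zeta)|_{HS}^2\le\varepsilon^{-1},\qquad E_\zeta|F(\chi+\sqrt2\zeta)|^2\le\varepsilon^{-1}.$$

Separating the largest $r_k$ singular values from the others gives
$$\log\det(I+\varepsilon^{-2}\nabla F^*\nabla F)\le r_k\log(1+\varepsilon^{-2}|\nabla F|_{HS}^2)+\varepsilon^{-2}\Delta^2.$$
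So for such $\chi$, Lemma 3.3 applies to $F(\chi+\cdot)/\varepsilon$ with $t=3\ell$ and $U=4r_k\ell$. Hence $\chi$ is good with $\delta=\varepsilon\sqrt{8tU}=\varepsilon^{1-o(1)}$ and $M=5tU$.

Take the set from Lemma 3.4 and add the point $0$. The exceptional events have total probability $O(\varepsilon^3)$, so by the Cauchy–Schwarz inequality they contribute at most $\varepsilon$ to the mean error. Finally, $\log\log\#\mathcal C_s\le k\log\varphi+O(\log\ell)$ and $k\sim2\sqrt{(1+\eta)\ell/\log\varphi}$. Let $\eta\to0$. $\square$

**Theorem 3.6.** *Under (A), $\log\log N(\varepsilon)\le(2+o(1))\sqrt{\ell\log\varphi}$. One recursion $(f_n)$ serves all uncontrolled chains, and only the output map depends on the model.*

**Proof.** We merge records along a binary tree, as in [1]. Put $n_0=\lceil\ell^{3/4}\rceil$ and divide $[0,T]$ into $2^{n_0}$ blocks. Record each block by Lemma 3.1 with $j=\lceil4\ell^{1/4}\rceil$ and $h$ of order $\varepsilon^3$. Such a record has mean error at most $\varepsilon$ and uses $\exp(O(\ell^{1/4}))$ bits.

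When both halves of a dyadic interval of length $s$ are complete, replace their records by the point of $\mathcal C_s$ nearest to their product. Disjoint intervals are independent under $\bar P$. So the mean error $\epsilon_i$ after $i$ levels of merging satisfies
$$\epsilon_i\le2(2C+\epsilon_{i-1})\epsilon_{i-1}+\varepsilon.$$
Hence $\epsilon_i\le C^{n_0}\varepsilon=\varepsilon^{1-o(1)}$.

At most $n_0+2$ records are stored at any time $t$. Their product $\hat S$ satisfies $\bar E\|S_{0,t}-\hat S\|\le C^{n_0}\varepsilon+C\sqrt h=\varepsilon^{1-o(1)}$. Output the normalized positive part of $p(0)A(\hat S)$. By (2.4) and (2.5), the error is $\varepsilon^{1-o(1)}$. Lemma 3.5 bounds the number of states. $\square$

## 4. Approximation of Optimal Controls

We return to the full set of inputs. By (2.2) and (2.4), $J(u)=\bar E\,\Phi(S_{0,T})$, where $\Phi$ is linear and $|\Phi(S)|\le C\|S\|$. A *step control* is one that is constant on each step and takes values in a fixed $h$-net of $\mathcal U$.

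The next proof is Krylov's smoothing argument [13]. We carry it out on the signature, so that $m$ does not enter.

**Lemma 4.1.** *There is $h_0=\exp(-\ell^{O(1)})$ such that, for $h\le h_0$, the infimum of $J$ over step controls is at most $V+C\varepsilon$.*

**Proof.** Truncate at length $L=\lceil\ell\rceil$. This changes every cost by at most $\varepsilon$. Let $K$ denote constants of size $\exp(\ell^{O(1)})$. Truncated series with constant term $1$ form a group, on which $|Y^{-1}|\le K|Y|^L$. Moments of the signature of order $O(L)$ are at most $K$.

Let $V_n(Y)$ be the value over step controls when the signature starts from $Y$ at time $nh$. It is $K$-Lipschitz, and $V_n(Y)=\min_u\bar EV_{n+1}(YS^u_{0,h})$, where $u$ ranges over the net.

Let $\Gamma$ be standard Gaussian in the nonconstant coordinates. For $\delta\le1$, put $V_n^\delta(Y)=EV_n((1+\delta\Gamma)Y)$. Left multiplication commutes with the dynamics, so
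$$V_n^\delta(Y)\le\min_u\bar EV_{n+1}^\delta(YS^u_{0,h}). \tag{4.1}$$
Right multiplication by $Y$ has determinant one. Hence $V_n^\delta(Y)=\int V_n(Y')\gamma_\delta(Y'Y^{-1}-1)\,dY'$, where $\gamma_\delta$ is the density of $\delta\Gamma$. Differentiating the density shows that the derivatives of $V_n^\delta$ up to order three are at most $K\delta^{-3}|Y|^{CL}$.

Let $\mathcal L^u$ be the generator of the signature, and put $\Psi=V^\delta_{n+1}$. Start any control from $Y$. By Itô's formula, the expectation of $\Psi$ after one step is at least
$$\Psi(Y)+h\min_{u\in\mathcal U}\mathcal L^u\Psi(Y)-K\delta^{-3}h^{3/2}|Y|^{CL}.$$
For the best constant control in the net, it is at most the same expression with the last sign reversed. Combine these bounds with (4.1) and sum along an arbitrary control $u$. Since $\Phi$ is linear, smoothing leaves it unchanged. We obtain
$$V_0^\delta(1)\le J(u)+\varepsilon+K\delta^{-3}\sqrt h.$$
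Also $|V_0^\delta(1)-V_0(1)|\le K\delta$. Choose $\delta=\varepsilon/K$ and then $h_0$. $\square$

**Theorem 4.2.** *Under (A), there is a controller with at most $\exp\exp(C\sqrt\ell)$ states and cost at most $V+\varepsilon$. For rational data of length $I$, this controller and an $\varepsilon$-approximation of $V$ can be computed deterministically in time $I^{O(1)}\exp\exp(C\sqrt\ell)$.*

**Proof.** Use $n_1=\lceil e^{\sqrt\ell}\rceil$ equal blocks and a step $h=\exp(-\ell^{O(1)})\le h_0$ dividing their length. Record each block by Lemma 3.1 with $j=\lceil5\sqrt\ell\rceil$, and keep all the records. For $h$ small enough, each record has conditional mean error at most $\varepsilon^2$. Together they use $\exp(O(\sqrt\ell))$ bits.

Let $S_i$ be the signature of block $i$ and $\hat S_i$ its record. Then
$$S_1\cdots S_n-\hat S_1\cdots\hat S_n=\sum_{i\le n}\hat S_1\cdots\hat S_{i-1}(S_i-\hat S_i)S_{i+1}\cdots S_n.$$
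Conditioning from right to left, the mean norm $\epsilon_n$ of this difference satisfies $\epsilon_n\le C\varepsilon^2\sum_{i<n}(1+\epsilon_i)$. Thus $\epsilon_{n_1}\le\varepsilon$ for every step control.

Under $\bar P$, the list of records is a finite controlled Markov chain. Give it the terminal c$\Phi(\hat S_1\cdots\hat S_{n_1})$ as cost. Backward induction produces a policy that minimizes this cost among all step controls and depends only on time and the list. By Lemma 4.1, this policy is $C\varepsilon$-optimal for $J$, and the computed value is within $C\varepsilon$ of $V$.

There are $\exp(\ell^{O(1)})$ steps, actions and rounded noise values. By (2.4), each terminal cost takes $m^2\exp(O(\sqrt\ell))$ operations. The Gaussian transition probabilities are needed to $\exp(O(\sqrt\ell))$ digits. This gives the time bound. Replace $\varepsilon$ by $\varepsilon/C$. $\square$

## 5. Exact Rate of Convergence

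In this section the letters are again $0$ and $1$. The *weight* $\operatorname{wt}(v)$ counts each $1$ once and each $0$ twice. The number of words of weight $k$ is a Fibonacci number, of order $\varphi^k$.

We first show that one filter contains all iterated integrals up to a given weight.

**Lemma 5.1.** *For large $k$ there is an uncontrolled chain satisfying (A), with $m=e^{O(k\log k)}$ and an absorbing state $\dagger$ at which $g=0$, that has the following property. For each word with $\operatorname{wt}(v)\le k$ there is a column vector $f_v$, vanishing at $\dagger$, such that*
$$|f_v|_\infty\le e^{O(k\log k)},\qquad\sup_{t\le T}\|e^t\rho(t)f_v-S^v_{0,t}\|_{L^2(\bar P)}\le e^{-k^3}.$$

**Proof.** Let $q=k^3$. Call the zeros of the Chebyshev polynomial $T_q$ labels. The states are $\dagger$ and the sequences of labels $(\gamma_0,\dots,\gamma_n)$ with $n\le k$. The chain starts with one uniform label and appends a uniform label at rate one. It goes to $\dagger$ when the sequence would become too long. Let $g$ be the last label.

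With $s_0=0$ and $s_{n+1}=t$, expanding the exponential martingales gives
$$e^t\rho_{\gamma_0\dots\gamma_n}(t)=q^{-n-1}\int_{0<s_1<\dots<s_n<t}\prod_{j=0}^n\Big(\sum_{a\ge0}\gamma_j^aS^{1^a}_{s_j,s_{j+1}}\Big)ds.$$
Write $[x^a]$ for the coefficient of $x^a$, and define
$$\omega_a(\gamma)=\sum_{i<q}(2-1_{\{i=0\}})\,T_i(\gamma)\,[x^a]T_i(x).$$
Then $|\omega_a|\le2q^{a+1}$. Chebyshev interpolation gives $q^{-1}\sum_\gamma\omega_a(\gamma)\gamma^{a'}=1_{\{a=a'\}}$ for $a'<q$.

For $v=1^{a_0}01^{a_1}\cdots01^{a_n}$, let $f_v=\prod_j\omega_{a_j}(\gamma_j)$ on sequences with $n+1$ labels, and let $f_v=0$ elsewhere. After averaging over $\gamma_j$, the $j$th factor becomes $S^{1^{a_j}}_{s_j,s_{j+1}}$ plus a remainder of $L^2$ norm at most $2q^{k+1}C^q/\sqrt{q!}$. By the stochastic Fubini theorem, the main terms integrate to $S^v_{0,t}$. The factors are independent, so the total error is at most $e^{-k^3}$. $\square$

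Say that a random vector is *$(H,\delta,\pi)$-coded* if, except with probability $\pi$, it lies within sup-distance $\delta$ of a fixed set of at most $e^H$ points. We use two elementary facts.

- **(F1)** If $X_1,\dots,X_n$ are $(H,\delta,\pi)$-coded, with any joint law, and the $B_i$ are diagonal matrices, then $\sum B_iX_i$ is $(nH,\delta\sum\|B_i\|,n\pi)$-coded.
- **(F2)** Each coefficient of a polynomial of degree at most $k+1$ is a linear combination of its values on $\mathcal Z=\{i/(k+1):0\le i\le k+1\}$. By Lagrange's formula, the absolute values of the weights sum to at most $C^k$.

Let $\Theta(S)$ be the vector of coefficients of $S$ of weight $k+1$.

**Lemma 5.2.** *Suppose that $\Theta(S_{0,T})$ is $(H,\delta,\pi)$-coded under $\bar P$. Let $\tau_i>0$ with $\sum\tau_i=T/2$, and let $s_i\in[-\tau_i,\tau_i]$ with $\sum s_i=0$. Let $(\Delta_i)$ be complex Gaussian with covariance at most $\operatorname{diag}(\tau_i)$. Then*
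$$\Theta\Big(\prod_i\exp(s_ie_0+\Delta_ie_1)\Big)\ \text{ is }(Ck^3H,\,C^k\delta,\,Ck^3\pi)\text{-coded}.$$

**Proof.** *Complex Brownian motion.* Let $y'$ be an independent copy of $y$, and put $Z=(y-iy')/\sqrt2$. For each $\theta$, the process $(e^{i\theta}Z+e^{-i\theta}\bar Z)/\sqrt2$ is a real Brownian motion. If $v$ contains $a$ ones, the integral $S^v$ of this process is a trigonometric polynomial of degree $a$. Its top coefficient is $2^{-a/2}S^v(Z)$. Fourier inversion on $2k+3$ angles and (F1) give a code for $\Theta(S(Z))$.

*Piecewise linear paths.* Let $Z'$ be a piecewise linear complex Gaussian path on $[0,T]$ whose increments have covariance at most that of the increments of $Z$. Adding independent Gaussian increments and Brownian bridges, we can write $Z=Z'+Z''$ with $Z''$ circularly symmetric and independent of $Z'$. Then $Z'+\omega Z''$ is a complex Brownian motion whenever $|\omega|=1$, and
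$$\Theta(S(Z'))=\frac1{k+2}\sum_{\omega^{k+2}=1}\Theta(S(Z'+\omega Z'')).$$
Indeed, for piecewise linear interpolations of $Z''$, this extracts the constant term of a polynomial in $\omega$. The identity passes to the limit because the Itô and Stratonovich integrals of $Z$ agree. By (F1), $\Theta(S(Z'))$ is $(Ck^2H,C^k\delta,Ck^2\pi)$-coded.

*Signed time increments.* For $z\in\mathcal Z$, apply the last step to the path with increments $\Delta_i$ over intervals of lengths $2\tau_i+zs_i\ge\tau_i$. These lengths sum to $T$. If $v$ contains $n$ zeros, the resulting $S^v$ is a polynomial in $z$. Its coefficient of $z^n$ is the $v$-coefficient of $\prod_i\exp(s_ie_0+\Delta_ie_1)$. Apply (F2) and (F1). $\square$

**Lemma 5.3.** *Let $\eta>0$, let $k=b^2$ be a sufficiently large square, and let $s\in[T/2,T]$. Suppose that a set of $N$ points is within mean sup-distance $\varphi^{-(1+\eta)k^2/4}$ of $\Theta(S_{0,s})$ under $\bar P$. Then $\log N\ge\varphi^k/k^6$.*

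**Proof.** By Brownian scaling and Markov's inequality, $\Theta(S_{0,T})$ is $(\log N,\delta,k^{-5})$-coded with $\delta=C^k\varphi^{-(1+\eta)k^2/4}$.

*Step 1: a tree-like path.* Let $\gamma(v,\lambda,\zeta)$ be the path with one straight segment for each letter of $v$. The increment is $\lambda^2e_0$ for a $0$ and $\lambda\zeta e_1$ for a $1$. Its signature is the product of the exponentials of these increments.

Take a rooted tree of depth $b$. The children of each inner node are indexed by triples $(c,v,z)$ with $1\le c\le k^2$, $\operatorname{wt}(v)\le b+1$ and $z\in\mathcal Z$. Their number is $\beta=\varphi^bk^{O(1)}$. Put $\lambda_j=\beta^{-(j+3)/2}$. The edge from a node $\nu$ of depth $j-1$ to its child $(c,v,z)$ carries the path $\gamma(v,z\lambda_j,\zeta_{\nu,c})$.

Traverse the tree depth first, running each edge forward and later backward. At each leaf $\nu$, insert one segment with increment $\theta\lambda_b\zeta_\nu e_1$, where $\theta\in[0,1]$. All the variables $\zeta_{\nu,c}$ and $\zeta_\nu$ are independent standard complex Gaussians.

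Assign $\tau_i=\beta^2\lambda_j^2=\beta^{-j-1}$ to each segment at depth $j$. These numbers sum to at most $b(2b+3)/\beta<T/2$, and we assign the remainder to a segment with zero increment. Each Gaussian variable occurs in at most $\beta^2$ segments, so the covariance condition of Lemma 5.2 follows from the Cauchy–Schwarz inequality. The time increments cancel in pairs. Thus Lemma 5.2 applies for every $\theta$.

*Step 2: the term linear in $\theta$.* Let $Y_\nu$ be the signature from the root to the leaf $\nu$. Retraced edges cancel, so the coefficient of $\theta$ in the full signature is $\lambda_b\sum_\nu\zeta_\nu Y_\nu e_1Y_\nu^{-1}$. Write $\operatorname{ad}_v=\operatorname{ad}_{e_{a_1}}\cdots\operatorname{ad}_{e_{a_l}}$ for $v=a_1\dots a_l$. The part of weight $k+1$ of this coefficient is
$$\Xi=\lambda_b\sum_{\operatorname{wt}(v)=k}G_v\operatorname{ad}_ve_1,\qquad G_v=\sum_\nu\zeta_\nu Y_\nu^v.$$
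By Lemma 5.2, (F1) and (F2),
$$\Xi\ \text{ is }(Ck^4\log N,\,C^k\delta,\,1/4)\text{-coded}. \tag{5.1}$$

*Step 3: the covariance of $G$.* The tree has $e^{O(k)}$ nodes. So with probability at least $3/4$, every inner node $\nu$ has an index $c$ with $|\zeta_{\nu,c}|\ge1$. Condition on edge variables with this property, and compute modulo weights above $k$.

Fix a node $\nu$ of depth $j-1$, such an index $c$, and a word $v$ of weight at most $b+1$ with $a$ ones. Multiply the factors $\exp(\text{increment})-1$ along $\gamma(v,z\lambda_j,\zeta_{\nu,c})$. Expanding over subsequences of $v$ writes the product as a signed sum of at most $2^{b+1}$ signatures of edges leaving $\nu$. The product is also a polynomial in $z$, and its coefficient of $z^{\operatorname{wt}(v)}$ is $\lambda_j^{\operatorname{wt}(v)}\zeta_{\nu,c}^ae_v$. By (F2), $e_v$ is a combination of the signatures of the edges leaving $\nu$, with total absolute weight at most $C^k\lambda_j^{-(b+1)}$.

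Every word $v$ of weight $k$ splits into $b$ consecutive, possibly empty, pieces of weight at most $b+1$. Represent the first piece at the root, the second piece at each child, and so on. This gives $e_v=\sum_\nu\mu_{\nu v}Y_\nu$, summed over the leaves, with
$$\sum_\nu|\mu_{\nu v}|\le C^{kb}\prod_{j=1}^b\lambda_j^{-(b+1)}=\varphi^{(1+o(1))k^2/4}.$$
So the matrix $(Y^v_\nu)_{v,\nu}$ has a right inverse of norm at most $\varphi^{(1+o(1))k^2/4}$. Consequently, the conditional covariance of $\lambda_bG$ is at least $\delta_0^2I$, for a deterministic $\delta_0=\varphi^{-(1+o(1))k^2/4}$.

*Step 4: counting.* Right-normed brackets span the free Lie algebra, and $[e_1,e_0]=-[e_0,e_1]$. Hence the vectors $\operatorname{ad}_ve_1$ span its component of weight $k+1$. The dimension $n_k$ of this component is the number of primitive words of weight $k+1$ up to rotation [20, Chapter 5]. There are $O(k\varphi^{k/2})$ nonprimitive words, so $n_k\ge c\varphi^k/k$.

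The matrix with columns $\operatorname{ad}_ve_1$ has integer entries. Choose $n_k$ independent rows. Their Gram determinant is at least one. By Step 3, the conditional density of the corresponding coordinates of $\Xi$ is at most $(\pi\delta_0^2)^{-n_k}$. So any sup-ball of radius $\delta_0/2$ has conditional probability at most $4^{-n_k}$.

For large $k$ we have $C^k\delta\le\delta_0/2$. Then (5.1) gives $N^{Ck^4}4^{-n_k}\ge1/2$, which proves the lemma. $\square$

**Theorem 5.4.** *For every fixed $T>0$ and $\Lambda\ge1$,*
$$\lim_{\varepsilon\to0}\frac{\log\log N(\varepsilon)}{\sqrt{\log(1/\varepsilon)}}=2\sqrt{\log\varphi}.$$
*The lower bound is attained by chains with $m=\varepsilon^{-o(1)}$. It holds for every $N$-valued function of the observations that approximates $p(T)$, recursive or not.*

**Proof.** The upper bound is Theorem 3.6. For the lower bound, let $k$ be the largest square with $\varphi^{-(1+2\eta)k^2/4}\ge\varepsilon$. Take the chain of Lemma 5.1 for weight $k+1$.

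Suppose that $\hat p$ takes $N$ values and $E|p(T)-\hat p|_1\le\varepsilon$. Round $\min(|\rho(T)|_1,1/\varepsilon)$ to a multiple of $\varepsilon$, and multiply $\hat p$ by the result. By (2.5) and $\bar E|\rho(T)|_1^2\le C$, we obtain a vector $\hat\rho$ with at most $2N\varepsilon^{-2}$ values and $\bar E|\rho(T)-\hat\rho|_1\le C\varepsilon$.

The numbers $e^T\hat\rho f_v$ approximate $\Theta(S_{0,T})$ with mean sup-error
$$e^{O(k\log k)}(\varepsilon+e^{-k^3})\le\varphi^{-(1+\eta)k^2/4}.$$
Lemma 5.3 gives $\log(2N\varepsilon^{-2})\ge\varphi^k/k^6$. Since $k\sim2\sqrt{\ell/((1+2\eta)\log\varphi)}$ and $\eta$ is arbitrary, the theorem follows. $\square$

## 6. Two Examples

### 6.1. A mean-variance problem

A controller need not reconstruct the whole filter. The following example shows that one scalar control can nevertheless require memory of the order in Theorem 4.2.

Let $d=2$, $\mathcal U=[-1,1]\times\{1\}$, $r=0$, $B=0$ and $x(0)=0$. Let the chain be uncontrolled, and take
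$$\sigma(i)=\begin{pmatrix}1&0\\-f(i)&1\end{pmatrix},\qquad|f|_\infty\le1,\qquad J(u)=Ex(T)^2.$$
Every control has $Ex(T)=0$, and the Itô isometry gives
$$J(u)-V=E\int_0^T(u_1(t)-p(t)f)^2dt. \tag{6.1}$$

**Theorem 6.1.** *For every small $\varepsilon$ there is a problem of this form, satisfying (A), in which every $\varepsilon$-optimal controller has at least $\exp\exp(c\sqrt\ell)$ states.*

**Proof.** Let $k$ be the largest square with $\varepsilon\le e^{-C_1k^2}$, where $C_1$ is a large constant. Take the chain of Lemma 5.1 for weight $2k+2$, with unnormalized filter $\rho^\circ$. Put $f=\kappa\sum_{\operatorname{wt}(v)=k+1}f_{vv}$, where $\kappa=e^{-O(k\log k)}$ ensures $|f|_\infty\le1$.

Use the original initial law with probability $\pi=\varepsilon^{1/4}$, and otherwise start at $\dagger$. Then $|\rho|_1=1-\pi+\pi|\rho^\circ|_1\ge1/2$, and $pf/\pi=\rho^\circ f+O(\pi)$ in $L^2(\bar P)$. By (6.1), an $\varepsilon$-optimal controller satisfies
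$$\Big\|\frac{e^tu_1(t)}{\pi\kappa}-\sum_{\operatorname{wt}(v)=k+1}S^{vv}_{0,t}\Big\|_{L^2(dt\times\bar P)}\le e^{O(k\log k)}(\varepsilon^{1/4}+e^{-k^3}). \tag{6.2}$$

Choose a grid time $s\in[T/2,2T/3]$, or take $s=T/2$ if $h=T$. After time $s$, the control is a function of the current state $\xi$ and of later increments. For $t\ge s$, the sum in (6.2) equals $\sum_v\mu_vS^v_{s,t}$ with $\mathcal F_s$-measurable $\mu_v$. The only suffix of $vv$ of weight $k+1$ is $v$. Hence $\mu_v=S^v_{0,s}$ when $\operatorname{wt}(v)=k+1$.

For deterministic coefficients on words of weight at most $2k+2$, we claim that
$$\Big\|\sum_v\mu_vS^v_{s,\cdot}\Big\|_{L^2([s,T]\times\bar P)}\ge e^{-Ck^2}|\mu|_\infty. \tag{6.3}$$
Words with different numbers of ones are orthogonal. The word $0^{n_0}10^{n_1}\cdots10^{n_a}$ has Wiener kernel $\prod_jt_j^{n_j}/n_j!$, where $t_0,\dots,t_a$ are the successive time gaps. So the squared norm is a sum of integrals of squared polynomials over the simplices $\sum_j t_j\le T-s$. Restrict each integral to a cube of side $T/(3a+3)$. By expansion in Legendre polynomials, the coefficients of a polynomial of degree $O(k)$ are at most $C^k$ times its $L^2[0,1]$ norm. Applying this in each of the $O(k)$ variables proves (6.3).

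Conditionally on $\mathcal F_s$, project $e^tu_1/(\pi\kappa)$ onto the span of the $S^v_{s,\cdot}$. The coefficients of the projection depend only on $\xi$. By (6.2) and (6.3), they approximate $\Theta(S_{0,s})$ with mean error $e^{Ck^2}(\varepsilon^{1/4}+e^{-k^3})$. For large $C_1$, Lemma 5.3 gives $\log N\ge\varphi^k/k^6$. $\square$

### 6.2. A hidden chain with six actions

The exponential time hypothesis [11] asserts that, for some $c_0>0$, no deterministic algorithm decides 3-SAT with $n$ variables in time $O(2^{c_0n})$.

**Theorem 6.2.** *Let $\mathcal U$ consist of the coordinate unit vectors of $\mathbb R^6$, and assume the exponential time hypothesis. There is $c>0$ such that no deterministic algorithm computes $V$ within $\varepsilon$, for all rational data satisfying (A), in time $I^{O(1)}\exp\exp(c\sqrt\ell)$.*

**Proof.** Take a 3-CNF formula with $n=2^k$ variables, indexed by $v\in\{1,2\}^k$. Name the actions $\pm1,\pm2,\pm3$.

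The hidden states are the action words of length at most $6(k+1)$, together with an absorbing state. The chain starts from the empty word and appends the current action at rate one. It is absorbed when the word would become too long. Let $g=0$. Then $m=n^{O(1)}$. Given the control, the probability of a word at time $T$ is $e^{-T}$ times the corresponding iterated integral of the occupation times of the actions.

Let $z$ be the path in $\mathbb R^3$ that moves at unit speed in the direction $\pm i$ under the action $\pm i$. Choose a rational $\lambda$ with $T4^{-k-2}\le\lambda\le T4^{-k-1}$, and put $x_v=\lambda^{-k-1}S^{v3}_{0,T}(z)$.

Every vector $x\in\{-1,1\}^n$ is attained by some control. To see this, let $\gamma_i$ be a step of length $\lambda$ in direction $i$. Let $\Gamma_\emptyset^\pm=\gamma_3^{\pm1}$, and define
$$\Gamma^\pm_{iv}=\gamma_i\,\Gamma^\pm_v\,\gamma_i^{-1}(\Gamma^\pm_v)^{-1}.$$
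For $|v|=k$, this loop has at most $3\cdot2^k$ steps. Its signature is $1\pm\lambda^{k+1}\operatorname{ad}_ve_3$ modulo longer words. The coefficient of $v'3$ in $\operatorname{ad}_ve_3$ is $1_{\{v=v'\}}$. Concatenate one loop for each $v$, with the desired sign. This takes time less than $T$, and the rest is spent moving out and back.

Now put
$$\mathcal P(x)=\sum_{\text{clauses}}\ \prod_{\text{literals}}(1\mp x_v)^2,$$
with the minus sign for positive literals. If the formula is satisfiable, some control has $\mathcal P(x)=0$. Otherwise $\mathcal P\ge1$ on all of $\mathbb R^n$, because the signs of $x$ violate some clause.

By the shuffle identity, a product of iterated integrals of $z$ is the sum of the integrals over all interleavings of their words. So $\mathcal P(x)$ is a linear combination of iterated integrals of the occupation times, of length at most $6(k+1)$. Its coefficients have size $e^{O(k^2)}$ and are computable in time $n^{O(1)}$. Divide them by a common bound and use them as the terminal cost $c_0(\cdot)$, with all other costs zero.

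Then $V=0$ for satisfiable formulas, and $V\ge e^{-Ck^2}$ otherwise. An algorithm as in the statement would decide 3-SAT in time $n^{O(1)}\exp(n^{C'c})$. This contradicts the hypothesis when $C'c<1$. $\square$

### 6.3. Further Remarks

The number of bits needed to track the Wonham filter grows faster than every power of $\log(1/\varepsilon)$ and more slowly than every power of $1/\varepsilon$. The golden ratio appears because the observation and time enter with weights one and two. The control problem is intermediate in a similar sense. With $1/\varepsilon$ written in unary, Theorems 4.2 and 6.2 show that, under the exponential time hypothesis, approximating the value with six actions is neither NP-hard nor solvable in quasi-polynomial time.

The exact constant is proved here only for an uncontrolled chain with scalar observation. For control, the order of the double logarithm is determined and its constant remains open. The sets in Lemma 3.5 are obtained by an existence argument, whereas the scheme in Theorem 4.2 is explicit. All statements are asymptotic for fixed $T$ and $\Lambda$.

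## References

1. J.L. Bentley and J.B. Saxe, Decomposable searching problems I: Static-to-dynamic transformation, *J. Algorithms*, **1** (1980), 301–358.
2. D.W. Berry, G. Ahokas, R. Cleve, and B.C. Sanders, Efficient quantum algorithms for simulating sparse Hamiltonians, *Comm. Math. Phys.*, **270** (2007), 359–371.
3. T. Björk, Finite dimensional optimal filters for a class of Itô-processes with jumping parameters, *Stochastics*, **4** (1980), 167–183.
4. T.M. Chan, Approximate nearest neighbor queries revisited, *Discrete Comput. Geom.*, **20** (1998), 359–373.
5. F. Confortola and M. Fuhrman, Partially observed controlled Markov chains and optimal control of the Wonham filter, arXiv:2602.16392.
6. Y.E. Demirci, S. Pradhan, and S. Yüksel, Near optimal finite model POMDP approximation of controlled diffusion with partial information, arXiv:2610.28377.
7. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, **23** (2013), 532–569.
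8. P.K. Friz and N.B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.
9. N. Golowich, A. Moitra, and D. Rohatgi, Planning and learning in partially observable systems via filter stability, *Proc. STOC*, 2023.
10. D. Hsu, W.S. Lee, and N. Rong, What makes some POMDP problems easy to approximate?, *Proc. NIPS*, 2007.
11. R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.*, **62** (2001), 367–375.
12. B. Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, *J. Geom. Anal.*, **28** (2018), 2008–2027.
13. N.V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, *Electron. J. Probab.*, **4** (1999), no. 2.
14. H.J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer, 2001.
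15. Y. Li, X. Tan, and S. Tang, Discrete-time approximation of stochastic optimal control with partial observation, arXiv:2302.03329.
16. S. Lototsky, R. Mikulevicius, and B.L. Rozovskii, Nonlinear filtering revisited: A spectral approach, *SIAM J. Control Optim.*, **35** (1997), 435–461.
17. W.S. Lovejoy, Computationally feasible bounds for partially observed Markov decision processes, *Oper. Res.*, **39** (1991), 162–175.
18. E. Nelson, The free Markoff field, *J. Funct. Anal.*, **12** (1973), 211–227.
19. H. Pham, W. Runggaldier, and A. Sellami, Approximation by quantization of the filter process and applications to optimal stopping problems under partial observation, *Monte Carlo Methods Appl.*, **11** (2005), 57–81.
20. C. Reutenauer, *Free Lie Algebras*, Oxford University Press, 1993.
21. W.M. Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering, *SIAM J. Control*, **2** (1965), 347–369.
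22. Z. Yang, G. Yin, and Q. Zhang, Mean-variance type controls involving a hidden Markov chain: Models and numerical approximation, arXiv:1401.4478.
23. Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495–515.
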